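# Finite sampling moment inequalities: the Brownian bridge is extremal among all urns

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-sided two-sample Kolmogorov–Smirnov statistic is the largest standardized partial sum obtained by emptying an urn of zeros and ones. We let the urn contain arbitrary real numbers. The tail of the resulting statistic can exceed that of its Brownian bridge limit, but we prove that none of its integer moments does, whatever the size and contents of the urn. We also find the urns with the smallest mean. It follows that the expected rescaled range of $N$ exchangeable observations always lies between $\sqrt{N/2}$ and $\sqrt{\pi N/2}$. Further consequences concern Garsia's rearrangement inequality and the finite-sampling empirical process.

## 1. Introduction: the largest partial sum from an urn

Let an urn hold real numbers $c_1,\dots,c_N$, not all equal, and let $Y_1,\dots,Y_N$ be the successive draws when it is emptied at random. Put
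$$
\mu_N=\frac1N\sum_{i=1}^N c_i,\qquad \sigma_N^2=\frac1N\sum_{i=1}^N(c_i-\mu_N)^2,\qquad w_i=\frac{c_i-\mu_N}{\sigma_N\sqrt N},
$$
$$
S_k=\frac{1}{\sigma_N\sqrt N}\sum_{i=1}^k(Y_i-\mu_N),\qquad T^+=\max_{0\le k\le N}S_k,\qquad T^-=\max_{0\le k\le N}(-S_k).
$$
Thus $\sum w_i=0$, $\sum w_i^2=1$, and $S_k$ is a partial sum of the $w_i$ in random order. Reversing the order of the draws shows that $T^-$ and $T^+$ have the same law.

For an urn with $m$ ones and $n$ zeros, $T^+$ has the null distribution of the two-sample statistic
$$D^+_{m,n}=\sqrt{mn/N}\,\sup_x\big(\mathbb F_m(x)-\mathbb G_n(x)\big).$$
For a general urn it is the CUSUM statistic of change-point analysis, conditioned on the observed values. If $\max_i|w_i|\to0$, then $T^+$ converges in distribution to the supremum $R$ of a Brownian bridge (Billingsley 1968, Theorem 24.1), and
$$
P(R>t)=e^{-2t^2},\qquad ER^p=2^{-p/2}\,\Gamma(1+p/2).
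$$

For the one-sample statistic the limiting tail is an upper bound at every sample size (Massart 1990; Reeve 2024). Finite sampling behaves differently. Complementing Wei and Dudley (2012), Greene and Wellner (2015) showed that $P(D^+_{n,n}\ge t)>e^{-2t^2}$ at every attainable $t\in(0,1)$. They restored the inequality for $m=n$ by multiplying the exponent by $(N-1)/N$ or, following Dümbgen, by $N/(N+1)$. Correction factors also occur in the bounds for a single $S_k$ due to Serfling (1974), Barber (2024) and Lee and Kim (2026).

For general urns, no factor tending to 1 can restore the tail bound. The urn $\{1,-1,0,\dots,0\}$ has $P(T^+\ge2^{-1/2})=1/2>e^{-1}$ for every $N$. This suggests a different question.

> Is the limit law an upper bound *on average*? That is, are the moments of $T^+$ at most those of $R$ for every urn, with no correction factor?

We prove that they are:
$$
E(T^+)^p\le 2^{-p/2}\,\Gamma(1+p/2),\qquad p=1,2,3,\dots \tag{1.1}
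$$
The inequality also holds for all real $p\in[1,2]\cup[4,\infty)$. We have not settled the non-integer $p$ between 2 and 4.

Moment bounds for randomly ordered partial sums go back to Garsia (1970). Pozdnyakov and Steele (2012) review their history, and the best constant they report is that of Chobanyan (1994), namely $E\max_kS_k^2\le2$. The formulas of Kac (1954) and Spitzer (1956) give exact expressions for the mean and variance of $T^+$ (see Anis and Gharib 1980), but we have not found these compared with their Brownian limits, even for $p=1$.

The proof has two parts. Section 2 uses Kac's identity and the Wiener–Hopf factorization to pass from $T^+$ to sums of independent Bernoulli variables, integrated over the success probability. Section 3 compares these integrals with their Gaussian analogues.

The comparison begins by reducing to urns with two values. For this we vary three coordinates and examine a fifth divided difference, as Lee and Kim (2026) do for the moment generating function of a single $S_k$. We also need a trigonometric version of that argument, and an identity that excludes the remaining non-Gaussian candidates. The Fourier representation of moments is used as in Haagerup (1981), and truncated powers as in Eaton (1974) and Pinelis (1994).

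## 2. Maxima and Bernoulli-sampling connections

Let $w$ be any finite real vector, and let $\xi_1,\xi_2,\dots$ be independent Bernoulli$(u)$ variables. Write
$$v=u(1-u),\qquad W=\sum_i w_i(\xi_i-u),$$
and let $\zeta$ be standard normal. For an even function $F\ge0$ with $F(0)=0$, define
$$
J(F,w)=\int_0^1E_uF(W)\,\frac{du}{v},\qquad G(F,V)=\int_0^1EF(\sqrt{Vv}\,\zeta)\,\frac{du}{v},\qquad G(F)=G(F,1).
$$
We have $E_uW^4=3v^2\|w\|^4+v(1-6v)\sum w_i^4$ and $\int_0^1(1-6v)\,du=0$. Hence, for $\|w\|=1$,
$$
J(x^2,w)=G(x^2)=1,\qquad J(x^4,w)=G(x^4)=\tfrac12. \tag{2.1}
$$
The substitution
$$
y=\frac{2u-1}{2\sqrt v},\qquad \frac1v=4(1+y^2),\qquad du=4v^{3/2}\,dy \tag{2.2}
$$
gives
$$
G(F)=4\int_0^\infty \frac{F(x)}{x}\,e^{-2x^2}\,dx. \tag{2.3}
$$
In the two lemmas below, $w$ is the standardized urn of Section 1.

**Lemma 1.** *Let $f$ be convex, nondecreasing and continuously differentiable on $[0,\infty)$, with $f(0)=0$. Put $F(x)=|x|f'(|x|)$. Then*
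$$
Ef(T^+)\le\tfrac14J(F,w),\qquad Ef(R)=\tfrac14G(F).
$$
*The first relation is an equality when $f(x)=x$.*

**Proof.** The second relation is (2.3). For the first, let $M_k=\max_{0\le j\le k}S_j$ and $H_k=M_k-M_{k-1}$. Kac's identity states that
$$
E\big(H_k\mid\text{the set of the first $k$ balls}\big)=S_k^+/k. \tag{2.4}
$$
Indeed, both sides vanish if $S_k\le0$. If $S_k>0$, repeat the first $k$ steps periodically in both directions. The values of $H_k$ for the $k$ cyclic shifts are the increments of the running maximum of this walk over one period, and they add up to $S_k$.

Since $M_k=S_k$ whenever $H_k>0$, convexity and (2.4) give
$$
Ef(T^+)\le E\sum_kH_kf'(M_k)=\sum_{k=1}^{N-1}\frac1kE\big[S_k^+f'(S_k^+)\big]=:A(w), \tag{2.5}
$$
with equality for linear $f$. The law of $T^+$ is unchanged when $w$ is replaced by $-w$. Since $|S_k|$ and $|S_{N-k}|$ have the same law,
$$
A(w)+A(-w)=\sum_{k=1}^{N-1}\frac{EF(S_k)}k=\frac12\sum_{k=1}^{N-1}\frac{N}{k(N-k)}EF(S_k)=\frac12J(F,w). \tag{2.6}
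$$
For the last equality, note that $W$ given $\sum\xi_i=k$ has the law of $S_k$, and that
$$\binom Nk\int_0^1u^{k-1}(1-u)^{N-k-1}\,du=\frac N{k(N-k)}.$$
Averaging (2.5) over $w$ and $-w$ finishes the proof. ∎

For the third moment we must keep track of what was lost in (2.5).

**Lemma 2.** $\;E(T^+)^3\le\frac34J(|x|^3,w)-\frac14\sum_i|w_i|^3$.

**Proof.** A *word* is a sequence of distinct indices from $\{1,\dots,N\}$, read as a walk with steps $w_i$. A nonempty word is *ascending* if its total is $>0$ and the sums over its nonempty proper prefixes are $\le0$. It is *descending* if its total is $\le0$ and those sums are $>0$. Its *height* is the absolute value of its total.

Cut a word at the first time its maximum is attained, time 0 included. This writes it uniquely as a concatenation of ascending words, followed by the reversal of a concatenation of descending words. Every such arrangement of disjoint words arises in this way. This is the Wiener–Hopf factorization (Feller 1971, Chapter XII).

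Work in the commutative algebra generated by $e_1,\dots,e_N$ with $e_i^2=0$, and represent a word by the product of its $e_i$. Let $e=\sum e_i$, and let $\alpha$ and $\beta$ be the sums over all ascending and all descending words. The factorization reads
$$
(1-e)^{-1}=(1-\alpha)^{-1}(1-\beta)^{-1},\qquad\text{so that}\qquad e=\alpha+\beta-\alpha\beta .
$$
Let $\mathcal D$ be the linear map that multiplies $\prod_{i\in I}e_i$ by $|\sum_{i\in I}w_i|^3$. Then
$$
\mathcal De=(1-\beta)\mathcal D\alpha+(1-\alpha)\mathcal D\beta+\big\{\beta\,\mathcal D\alpha+\alpha\,\mathcal D\beta-\mathcal D(\alpha\beta)\big\}.
$$
Multiply by $(1-e)^{-2}=(1-\alpha)^{-2}(1-\beta)^{-2}$, take the coefficient of $e_1\cdots e_N$, and divide by $N!$. The left side becomes $\sum|w_i|^3$. The three terms on the right count orderings of the urn with one marked ascending word, one marked descending word, and one of each.

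Write $h_a$ and $h'_b$ for the heights of the ascending and descending words in a random ordering. We have obtained
$$
\sum_i|w_i|^3=E\Big[\sum_ah_a^3+\sum_bh_b'^3+\sum_{a,b}\big(h_a^3+h_b'^3-|h_a-h_b'|^3\big)\Big].
$$
Now $h^3+h'^3-|h-h'|^3\le3hh'(h+h')$ for $h,h'\ge0$, and $\sum h_a=\sum h'_b=T^+$. Also, the nonzero $h_a$ are the nonzero $H_k$, and the nonzero $h_b'$ play the same role for $-w$ in reversed order. Therefore
$$
\sum_i|w_i|^3\le L(w)+L(-w),\qquad L(w):=E\Big[\sum_kH_k^3+3T^+\sum_kH_k^2\Big]. \tag{2.7}
$$

On the other hand,
$$(T^+)^3=\sum_k\big(3M_k^2H_k-3M_kH_k^2+H_k^3\big).$$
Reversing the order of the ascending words is a bijection on orderings. It moves the top of a word of height $H_k$ from level $M_k$ to level $T^+-M_k+H_k$. Hence $E\sum M_kH_k^2=\frac12E\sum(T^++H_k)H_k^2$.

With $f(x)=x^3$ in the definition of $A$, it follows that $E(T^+)^3=A(w)-\frac12L(w)$. Average over $w$ and $-w$, and apply (2.6) and (2.7). ∎

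## 3. Moment bounds for $T^+$ for every urn

Direct enumeration gives the following values of $E(T^+)^p$. The last row gives $ER^p$.

| urn | $p=1$ | $p=2$ | $p=3$ | $p=4$ |
|---|---|---|---|---|
| $\{1,-1,0,\dots,0\}$ | .354 | .250 | .177 | .125 |
| $\{1,0,0\}$ | .408 | .278 | .204 | .157 |
| $\{1,2,3,4\}$ | .410 | .283 | .213 | .168 |
| $\{1,1,1,0,0,0\}$ | .449 | .317 | .259 | .236 |
| Brownian bridge | .627 | .500 | .470 | .500 |

**Theorem 1.** *The following hold for every urn.*

**A.** *For $p=1,2,3,\dots$, and for all real $p\in[1,2]\cup[4,\infty)$,*
$$
E(T^+)^p\le 2^{-p/2}\,\Gamma(1+p/2).
$$
*None of these constants can be lowered. In particular, $Ee^{\lambda T^+}\le Ee^{\lambda R}$ for all $\lambda\ge0$.*

**B.** *$E(T^+-r)_+^6\le E(R-r)_+^6$ for all $r\ge0$.*

**C.** *$ET^+\ge1/\sqrt8$, with equality if and only if exactly two of the $c_i$ differ from $\mu_N$.*

The main step is the following comparison, in which $w$ need not have sum zero.

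**Theorem 2.** *Let $\|w\|=1$.*

**A.** *$J(F,w)\le G(F)$ for $F(x)=(|x|-r)_+^5$ with $r\ge0$, and for $F(x)=1-\cos sx$ with $s>0$.*

**B.** *$J(|x|^3,w)\le G(|x|^3)+\frac13\sum_i|w_i|^3$.*

**Proof of Theorem 1.** A. By Lemma 1, it suffices for $p\ne3$ to show that $J(|x|^p,w)\le G(|x|^p)$. For $p=2$ and $p=4$ this is (2.1). For the other exponents, $|x|^p$ is a positive multiple of
$$
\begin{aligned}
&\int_0^\infty(1-\cos sx)\,s^{-p-1}\,ds &&(1\le p<2),\\
&\int_0^\infty\Big(1-\cos sx-\frac{s^2x^2}{2}+\frac{s^4x^4}{24}\Big)s^{-p-1}\,ds &&(4<p<6),\\
&\int_0^\infty(|x|-r)_+^5\,r^{p-6}\,dr &&(p>5).
\end{aligned}
$$
The integrands are nonnegative, so Theorem 2A, (2.1) and Tonelli's theorem give the claim. For $p=3$, Lemma 2 and Theorem 2B give $E(T^+)^3\le\frac34G(|x|^3)=ER^3$.

The exponential moments follow by summing the series. Finally, $D_{n,n}^+$ converges in distribution to $R$, and its moments converge by the bounds just proved. So the constants are best possible.

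B. Apply Lemma 1 and Theorem 2A with $f(x)=(x-r)_+^6$, for which
$$
F(x)=6r(|x|-r)_+^5+36\int_r^\infty(|x|-r')_+^5\,dr'.
$$

C. By (2.1) and Hölder's inequality,
$$1=J(x^2,w)\le J(|x|,w)^{2/3}J(x^4,w)^{1/3}=2^{-1/3}J(|x|,w)^{2/3}.$$
Hence $ET^+=\frac14J(|x|,w)\ge\sqrt2/4$. Equality holds exactly when all nonzero subset sums of $w$ have the same absolute value. This means that $w$ has just one positive and one negative coordinate. ∎

**Proof of Theorem 2.** A. We show that $J(F,w)\le G(F,V)$ whenever $\|w\|^2\le V$, in two cases:

(i) $F$ is even, of class $C^6$ and nondecreasing on $[0,\infty)$, with $F^{(6)}>0$ and $0\le F(x)\le C(x^2+x^6)$;

(ii) $F(x)=1-\cos x$.

This suffices. Case (ii) gives every $s$ by scaling. Case (i) applies to $E(|x|-r-\eta U_1-\eta U_2)_+^5+\eta x^6$, where $U_1,U_2$ are independent and uniform on $[0,1]$, and we may then let $\eta\downarrow0$. In both cases $G(F,V)$ is nondecreasing in $V$.

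*Step 1: an extremal problem.* Expanding the power shows that $E_uW^{2k}\le C_{k,V}\,v$ on the ball $\|w\|^2\le V$, in every dimension. Suppose that $W$ converges in distribution, for each $u$, along a sequence of vectors in this ball. Then uniform integrability and dominated convergence show that $J(F,w)$ converges to the corresponding integral for the limit.

Fix $\epsilon>0$ and put
$$K(w)=J(F,w)-\epsilon\|w\|^2 .$$
Let $w^{(N)}$ maximize $K$ over the vectors in $\mathbb R^N$ with sum zero and $\|w\|^2\le V$. Appending zeros shows that $K(w^{(N)})$ is nondecreasing. Let $K^*<\infty$ be its limit. Then
$$
K(w)\le K^*\quad\text{for every $w$ with $\|w\|^2\le V$, whatever its sum.} \tag{3.1}
$$
To see this, append $\ell$ coordinates equal to $-\ell^{-1}\sum w_i$, rescale to the original norm, and let $\ell\to\infty$. It remains to show that $K^*\le G(F,V)$, since we can then let $\epsilon\downarrow0$.

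*Step 2: three coordinates.* Let the first three coordinates $x_1,x_2,x_3$ of $w$ vary with their sum $\sigma$ fixed, and keep the other coordinates fixed. Put $X=\sum_{i\ge4}w_i(\xi_i-u)-\sigma u$. Conditioning on $\xi_1,\xi_2,\xi_3$ gives
$$
J(F,w)=\text{const}+\sum_{j=1}^3g(x_j),\qquad g(x)=\int_0^1E_u\big[(1-u)F(X+x)+uF(X+\sigma-x)\big]du. \tag{3.2}
$$
Square brackets after a function will denote divided differences, with repeated nodes allowed.

> **Claim.** Let $x_1\le x_2\le x_3$ with $x_1<x_3$. Suppose that $K$ cannot be increased by changing these coordinates while keeping their sum fixed and not increasing their sum of squares. Then two of the $x_j$ coincide, and $g'[x_1,x_2,x_3]\ne0$.

Let $Q(x)=\prod_j(x-x_j)$. The triples with the same sum and the same sum of squares are the roots $x_j(\tau)$ of $Q(x)=\tau$. Here $\tau$ ranges over a nondegenerate compact interval containing 0, whose endpoints correspond to double roots.

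Put $\Phi(\tau)=\sum_jg(x_j(\tau))$. Since $x_j'(\tau)=1/Q'(x_j(\tau))$, in the interior of the interval we have
$$
\Phi'=g'[x_1,x_2,x_3],\qquad \Phi''=g'[x_1,x_1,x_2,x_2,x_3,x_3],
$$
evaluated at the nodes $x_j(\tau)$. Both expressions extend continuously to the endpoints, because $g\in C^6$.

By hypothesis $\Phi$ is maximal at 0. If the $x_j$ are distinct, then 0 is an interior point and $\Phi'(0)=0$. So the Claim follows once we show that $\Phi'(0)=0$ forces $\Phi''(0)>0$.

In case (i), this is immediate from $g^{(6)}>0$.

In case (ii), $g'$ is a linear combination of $\sin x$ and $\cos x$. Moving $x_1$ and $x_3$ slightly towards each other shows that
$$\kappa:=g'[x_1,x_3]\ge2\epsilon>0 .$$
In particular $x_3-x_1\ne2\pi$. If $x_3-x_1>2\pi$, replacing this pair by $x_1+2\pi$ and $x_3-2\pi$ would preserve $J$ and decrease the norm. Hence $x_3-x_1<2\pi$.

Assume $\Phi'(0)=0$. Suppose first that the nodes are distinct, and write $x_2-x_1=2a$ and $x_3-x_2=2b$. The function $\phi(x)=g'(x)-g'(x_1)-\kappa(x-x_1)$ vanishes at all three nodes. For $d=|x_i-x_j|/2$, the addition formulas give $g''(x_i)+g''(x_j)=2\kappa d\cot d$. That is,
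$$
\phi'(x_i)+\phi'(x_j)=-2\kappa\,d\,\psi(d),\qquad \psi(d):=\frac1d-\cot d=\frac d3+\frac{d^3}{45}+\cdots .
$$
The numbers $\delta_j=1/Q'(x_j)$ sum to zero, and they equal $(b,\,-a-b,\,a)/\{4ab(a+b)\}$. Therefore
$$
\Phi''(0)=\sum_j\phi'(x_j)\delta_j^2=-\sum_{i<j}\{\phi'(x_i)+\phi'(x_j)\}\delta_i\delta_j
=\kappa\,\frac{\psi(a+b)-\psi(a)-\psi(b)}{8ab(a+b)}\ge\frac{\kappa}{120}.
$$
The last step uses $a+b<\pi$ and the fact that the Taylor coefficients of $\psi$ are nonnegative.

The same bound holds when two nodes coincide. Indeed, a nonzero sinusoid cannot take one value three times, counting multiplicity, on an interval shorter than $2\pi$. So the equations $g'[x_1,x_3]=\kappa$ and $g'[x_1,x_2,x_3]=0$ form a nonsingular linear system for the two coefficients of $g'$. Its solution depends continuously on $x_2\in[x_1,x_3]$, and we may pass to the limit. This proves the Claim.

*Step 3: identifying the limit.* By the Claim, $w^{(N)}$ takes at most two values. So it has $m_N\le N/2$ coordinates equal to some $a_N$, and the rest equal $-m_Na_N/(N-m_N)$. Pass to a subsequence along which $a_N\to a$ and $\|w^{(N)}\|^2\to V'\le V$.

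If $a=0$, then all coordinates tend to zero uniformly. By Lindeberg's theorem,
$$K^*=G(F,V')-\epsilon V'\le G(F,V),$$
as required.

Suppose that $a\ne0$. Then $m_N$ is bounded, and we may assume that $m_N=m$ is constant. The remaining coordinates contribute a variance tending to zero. Hence $K^*=K(w^*)$, where $w^*$ consists of $m$ copies of $a$ and two zeros. By (3.1), the Claim applies to the triple $0,0,a$ in $w^*$.

For this triple $W=X+a\xi$, where $\xi$ is Bernoulli$(u)$ and independent of $X$. From (3.2),
$$
g'(a)-g'(0)=\int_0^1E_u\big[F'(X+a)-F'(X)\big]du,\qquad g''(0)=\int_0^1E_uF''(W)\,du .
$$
But $W/a$ is a centered binomial variable with $m$ trials, so
$$
\frac{d}{du}E_uF'(W)=m\,E_u\big[F'(X+a)-F'(X)\big]-ma\,E_uF''(W).
$$
The left side integrates to zero over $[0,1]$, because $W=0$ at both endpoints. Thus
$$a^2g'[0,0,a]=g'(a)-g'(0)-ag''(0)=0,$$
contradicting the Claim. So $a=0$, and part A is proved.

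B. Put $\langle h\rangle=\frac{12}\pi\int_0^\infty h(s)s^{-4}\,ds$, so that
$$
\langle\cos sx-1+s^2x^2/2\rangle=|x|^3. \tag{3.3}
$$
Fix $u$, and set
$$z=v(1-\cos s)\in[0,\tfrac12],\qquad b(s)=1-z-z^2/6 .$$
Then $|E_ue^{is\xi_1}|=\sqrt{1-2z}\le b(s)\le1$.

We also have $b(s)\ge e^{-vs^2/2}$. To see this, note that $(1+z/3)(1-4z/3)\le b(s)$ and $v\le1/4$. So for $0\le s\le\pi$,
$$
-\frac{b'(s)}{b(s)}=\frac{(1+z/3)\,v\sin s}{b(s)}\le\frac{v\sin s}{1-4z/3}\le\frac{3v\sin s}{2+\cos s}\le vs .
$$
The last inequality holds because $s-3\sin s/(2+\cos s)$ has derivative $(1-\cos s)^2/(2+\cos s)^2$. For $s>\pi$, use $b(s)\ge b(\pi)$.

It follows that
$$
E_u\cos sW-e^{-vs^2/2}\le\prod_ib(sw_i)-\prod_ie^{-vs^2w_i^2/2}\le\sum_i\big\{b(sw_i)-e^{-vs^2w_i^2/2}\big\}.
$$
By (3.3), $\langle(1-\cos s)^2\rangle=2$, and hence
$$\langle b(s)-e^{-vs^2/2}\rangle=v-\sqrt{8/\pi}\,v^{3/2}-v^2/3 .$$
Since $W$ has variance $v$, another use of (3.3) gives
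$$
E_u|W|^3-E|\sqrt v\,\zeta|^3\le\big(v-\sqrt{8/\pi}\,v^{3/2}-v^2/3\big)\sum_i|w_i|^3 .
$$
Integrating against $du/v$ produces the constant $1-\sqrt{\pi/8}-1/18=0.3177\ldots<1/3$. ∎

## 4. Some consequences and comparisons

### 4.1. Comparisons: the rescaled range and Garsia's inequality

An exchangeable sequence, conditioned on its unordered values, is a sequence of draws from an urn. Hurst's rescaled adjusted range of the sequence is $\sqrt N(T^++T^-)$. Its mean was computed by Anis and Lloyd (1976) for normal observations, and Feller (1951) found the asymptotic value $\sqrt{\pi N/2}$. Theorem 1 shows that Feller's value is never exceeded.

**Corollary 1.** *For any $N$ exchangeable real observations that are almost surely not all equal,*
$$
\sqrt{N/2}\ \le\ E\big[\sqrt N\,(T^++T^-)\big]\ \le\ \sqrt{\pi N/2}.
$$
*The lower bound is attained for every $N\ge2$, and the constant in the upper bound is best possible.*

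The lower bound is an analogue of Szarek's (1976) inequality for Rademacher sums, whose extremal vector also has two nonzero coordinates.

For Garsia's two-sided inequality, Theorem 1A gives
$$
E\max_k|S_k|^p\le2^{1-p/2}\,\Gamma(1+p/2)
$$
for the same values of $p$. At $p=2$ this replaces Chobanyan's constant 2 by 1. By Kolmogorov's series, the corresponding Brownian bridge moment is $\sum_{j\ge1}(-1)^{j-1}j^{-p}$ times the right side. So the best two-sided constant is determined to within a factor $1-2^{-p}$.

The upper bounds also apply to weighted empirical processes.

**Corollary 2.** *Let $U_i$ be independent and uniform on $[0,1]$, and let $\|w\|=1$, with any signs and any sum. Then the inequalities of Theorem 1A and 1B hold with $T^+$ replaced by $\sup_u\sum_iw_i(1\{U_i\le u\}-u)$.*

**Proof.** Append $\ell$ weights equal to $-\ell^{-1}\sum w_i$. This adds an independent centered process, so by Jensen's inequality it cannot decrease the expectations in question. The new supremum is the largest partial sum of a randomly ordered vector with sum zero. The norm of that vector tends to 1 as $\ell\to\infty$. ∎

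### 4.2. Connections: the finite-sampling empirical process

Let $\mathbb F_n$ be the empirical distribution function of $Y_1,\dots,Y_n$, and let $F_N$ be that of the urn. Greene and Wellner (2015) consider $\sup_x(\mathbb F_n-F_N)(x)$ for one sample size $n$. Theorem 1B allows us to treat all sample sizes at once.

**Corollary 3.** *For every urn and all $t\ge1$,*
$$
P\Big(\max_{1\le n\le N}\sup_x\,n\big(\mathbb F_n(x)-F_N(x)\big)\ge t\sqrt N\Big)\le94\,t\,e^{-8t^2}.
$$
*The constant 8 in the exponent cannot be increased.*

**Proof.** Breaking ties can only increase the statistic, so assume that the $c_i$ are distinct. Put
$$B_n=N^{-1/2}\sup_xn(\mathbb F_n-F_N)(x),\qquad B=\max_nB_n,\qquad v_n=n(N-n)/N^2 .$$
Then $B_n$ has the law of $\sqrt{v_n}\,D^+_{n,N-n}$. In particular $B_{\lfloor N/2\rfloor}\to_dR/2$, which proves the last assertion. Also $B\le\sqrt N/4$, so we may assume that $N\ge16t^2$.

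Given the set of the first $n$ balls, choose a point $x$ that attains $B_n$. The increment of $\max_{k\le n}B_k$ at step $n$ is at most the increment of the running maximum of the walk $N^{-1/2}k(\mathbb F_k-F_N)(x)$. By (2.4), its conditional mean is at most $B_n/n$. As in (2.5), we obtain
$$Ef(B)\le\sum_{n<N}n^{-1}E[B_nf'(B_n)].$$

Take $f(x)=(x-r)_+^7$ with $r=t-7/(16t)>1/2$. Then $xf'(x)$ is a positive mixture of truncated sixth powers, so Theorem 1B lets us replace $B_n$ by $\sqrt{v_n}\,R$. After averaging the terms $n$ and $N-n$, we get
$$
Ef(B)\le\int_r^\infty f'(x)\,q(x)\,dx,\qquad q(x)=\frac1N\sum_{n=1}^{N-1}\frac{2x^2}{v_n^2}\,e^{-2x^2/v_n}.
$$
For $x\ge1/2$ the summand is a unimodal function of $n/N$, with its maximum at $1/2$. Comparing the sum with an integral, and using (2.2) and Jensen's inequality, we find
$$
q(x)\le\Big(16x^2\int_{-\infty}^\infty\sqrt{1+y^2}\,e^{-8x^2y^2}dy+\frac{32x^2}N\Big)e^{-8x^2}\le\Big(\sqrt{40\pi}\,x+\frac{2x^2}{t^2}\Big)e^{-8x^2}.
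$$
Since $(x/t)^je^{-8(x-t)^2}\le e^{j^2/32}$ for $j=1,2$, it follows that $q(x)\le14\,t\,e^{-8t^2-16t(x-t)}$. Markov's inequality now gives
$$P(B\ge t)\le \frac{Ef(B)}{f(t)}\le7!\,(e/7)^7\cdot14\,t\,e^{-8t^2}\le94\,t\,e^{-8t^2}.$$
∎

Finally, we return to the exponents missing from Theorem 1A. For $2<p<4$, Theorem 2A and the analogue of (3.3) give $J(|x|^p,w)\ge G(|x|^p)$. So Lemma 1 alone cannot yield the sharp constant in this range, which is why $p=3$ needed Lemma 2. Interpolation between $p=2$ and $p=4$ gives $E(T^+)^p\le1/2$, and this exceeds $ER^p$ by less than 7%.

The following statement, which we have not been able to prove, would close this gap and would contain parts A and B of Theorem 1.

**Conjecture.** For every urn and every increasing convex function $f$, $\;Ef(T^+)\le Ef(R)$.
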